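\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fh}{\widehat{F}}
\newcommand{\Dh}{\widehat{D}}
\newcommand{\Dt}{\widetilde{D}}
\newcommand{\ph}{\widehat{p}}
\newcommand{\Dmax}{D_{\max}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\refrej}[1]{\textbf{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\penmin}{\pen_{\min}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

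\title{The slope heuristics without a penalty shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

The slope heuristics of \citet{BM07} calibrates a penalty that is known up to a multiplicative constant. In the rejoinder to the discussion of his survey \citep{Arl19a}, \citet{Arl19b} meets the limits of this requirement three times. A data-driven choice of the penalty shape lacks theoretical grounds. For dependent noise, the optimal penalty is still twice the minimal one, but its shape involves the unknown covariance. For large collections of models, the shape depends on the tails of the noise, and the remaining hope is a universal relationship between the minimal penalty and a good penalty.

We show that, for least squares, no shape needs to be supplied. Let $R(D)$ be the smallest empirical risk at complexity $D$, and take as a penalty
\[
2\,\bigl[R(D)-R(KD)\bigr],
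\]
that is, twice what is gained by multiplying the complexity by a fixed integer $K$. Theorem~\ref{thm.main} gives an oracle inequality for this rule. It holds for every signal and every noise vector, and for collections of any size that are stable under sums. Its remainder vanishes when the minimal penalty grows by a sufficient factor from $D$ to $KD$. Section~\ref{sec.nec} shows that such a condition is needed and that the dependence on $K$ is optimal. Section~\ref{sec.large} derives minimax segmentation under noise with unknown short or long memory, variable selection under unknown tails, and a scree test under unknown correlations. Section~\ref{sec.sharp} shows that three values of $R$ recover the minimal penalty itself to first order. This gives leading constant one for time series with unknown covariance.

Section numbers in bold point to the rejoinder. The letter $C$ denotes a positive constant that may change from line to line. It is absolute unless stated otherwise.

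\section{Slope heuristics when the penalty shape is unknown (Sections \refrej{R.3.2} and~\refrej{R.4.5})}
\label{sec.main}

We observe $Y=F+\eps\in\R^n$ and estimate $F$ in squared Euclidean norm.\footnote{Unlike in the rejoinder, risks and penalties are not divided by $n$. Ties are broken in any measurable way.} For $D\geq1$, let $S_D$ be the union of the linear models of complexity at most $D$. We assume that $S_D$ is closed and non-empty, we put $S_0=\{0\}$, and we assume that complexities add up:
\begin{equation}
\tag{$\mathbf{HS}$}\label{HS}
\forall D,D'\geq 0,\qquad S_D+S_{D'}\subset S_{D+D'}\,.
\end{equation}
This holds for nested linear models, for linear combinations of $D$ elements of any finite dictionary, for piecewise-constant vectors with at most $D$ segments, and for matrices of rank at most $D$. Let $\Fh_D$ be a point of $S_D$ nearest to $Y$, and let
\[
R(D):=\norm{Y-\Fh_D}^2,\qquad B(D):=\dist(F,S_D)^2,\qquad
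\norm{u}_D:=\sup\{\langle u,t\rangle : t\in S_D,\ \norm{t}\leq1\}\,.
\]
The seminorm $\norm{u}_D$ is non-decreasing in $D$, is at most $\norm u$, and satisfies
\begin{equation}\label{eq.dist}
\dist(u,S_D)^2=\norm{u}^2-\norm{u}_D^2\,.
\end{equation}
Define
\[
p(D):=\norm{\eps}_D^2\qquad\text{and}\qquad \penmin(D):=\E[p(D)]\,.
\]
When $F=0$, we have $R(D)=\norm\eps^2-p(D)$ and the loss of $\Fh_D$ is $p(D)$. The penalty $c\,p(D)$ then selects the worst estimator if $c<1$ and the best one if $c>1$. In this sense $p$ is the minimal penalty. If $S_D$ is a linear space with projection $\Pi_D$ and $\eps$ is centered with covariance $\Sigma$, then $\penmin(D)=\tr(\Sigma\Pi_D)$, as in Section~\refrej{R.4.2}.

Given integers $K\geq2$ and $\Dmax\geq1$, the \emph{local slope rule} selects
\begin{equation}\label{eq.rule}
\Dh\in\argmin_{1\leq D\leq\Dmax}\crit(D),\qquad \crit(D):=R(D)+2\,\bigl[R(D)-R(KD)\bigr]\,.
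\end{equation}
For $K=2$, the penalty is $2D$ times the absolute slope of $R$ between $D$ and $2D$. Where $R$ is affine, this is the usual slope heuristics.

\begin{theorem}\label{thm.main}
Assume \eqref{HS}. Let $L\in(1,K)$ and $\theta\in(0,1]$, and put
\[
\lambda:=\sqrt{\tfrac32}+\theta,\qquad
N:=1+\Bigl\lceil\max\Bigl\{K,\frac{L+1}{K-L}\Bigr\}\Bigr\rceil,\qquad
\Delta:=\max_{1\leq D\leq2\Dmax}\bigl(\lambda\norm\eps_D-\norm\eps_{\lceil LD\rceil}\bigr)_+\,.
\]
Then, for every $F\in\R^n$ and every $\eps\in\R^n$,
\begin{equation}\label{eq.main}
\norm{\Fh_{\Dh}-F}\leq\frac1\theta\,\Bigl[\min_{1\leq d\leq\Dmax}\Bigl\{11\sqrt{B(d)}+4\sqrt{p(Nd)}\Bigr\}+2\Delta\Bigr]\,.
\end{equation}
\end{theorem}

\begin{proof}
Fix $1\leq d\leq\Dmax$ and $s\in S_d$. Put $b:=\norm{F-s}$, $e:=Y-s$ and $q(D):=\norm e_D$, so that
\begin{equation}\label{eq.q}
\forall D\geq0,\qquad \bigl|q(D)-\norm\eps_D\bigr|\leq b\,.
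\end{equation}
Write $\bar q:=q(Nd)$ and $\widehat q:=q(\Dh+d)$.

\paragraph{Step 1: the signal shifts the empirical-risk curve by at most $d$}
By \eqref{HS}, $S_D-s\subset S_{D+d}$, and $s+S_{D-d}\subset S_D$ when $D\geq d$. Hence, by Eq.~\eqref{eq.dist},
\begin{equation}\label{eq.sandwich}
R(D)\geq\norm e^2-q(D+d)^2\quad(D\geq0),\qquad
R(D)\leq\norm e^2-q(D-d)^2\quad(D\geq d)\,.
\end{equation}
Since $K+1\leq N$, it follows that
\begin{equation}\label{eq.critup}
\crit(\Dh)\leq\crit(d)\leq3\norm{Y-s}^2-2R(Kd)\leq\norm e^2+2\bar q^{\,2}\,.
\end{equation}

\paragraph{Step 2: upper bound on $\widehat q$}
We claim that
\begin{equation}\label{eq.qhat}
\theta\,\widehat q\leq\bar q+(1+\lambda)b+\Delta\,.
\end{equation}
If $\Dh\leq(N-1)d$, then $\widehat q\leq\bar q$ and the claim is clear. Otherwise $(K-L)\Dh\geq(L+1)d$, so the integer $K\Dh-d$ is at least $\lceil L(\Dh+d)\rceil$. Eq.~\eqref{eq.q} and the definition of $\Delta$ then give
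\[
q(K\Dh-d)\geq\lambda\norm\eps_{\Dh+d}-\Delta-b\geq\lambda\widehat q-(1+\lambda)b-\Delta\,.
\]
Moreover, Eq.~\eqref{eq.sandwich} gives $\crit(\Dh)\geq\norm e^2-3\widehat q^{\,2}+2q(K\Dh-d)^2$. With Eq.~\eqref{eq.critup}, this yields $q(K\Dh-d)\leq\sqrt{3/2}\,\widehat q+\bar q$. The two bounds on $q(K\Dh-d)$ prove Eq.~\eqref{eq.qhat}.

\paragraph{Step 3: upper bound on the loss}
The vector $u:=\Fh_{\Dh}-s$ belongs to $S_{\Dh+d}$. The penalty is non-negative, so $\norm{e-u}^2=R(\Dh)\leq\crit(\Dh)$. By Eq.~\eqref{eq.critup}, $\norm u^2\leq2\widehat q\norm u+2\bar q^{\,2}$, hence $\norm u\leq2\widehat q+\sqrt2\,\bar q$. Using Eq.~\eqref{eq.qhat} and $\theta\leq 1$,
\[
\theta\norm{\Fh_{\Dh}-F}\leq(3+2\lambda)b+(2+\sqrt2)\bar q+2\Delta\,.
\]
Finally $\bar q\leq\sqrt{p(Nd)}+b$ and $5+\sqrt2+2\lambda\leq11$. Minimizing over $s$ and $d$ ends the proof.
\end{proof}

The parameters $L$ and $\theta$ belong to the analysis only. The threshold $3/2$ is exact. Indeed, suppose that $p(D)$ is proportional to $D^\alpha$ for $D\leq 2K\Dmax$, with $\alpha>0$. If $K^\alpha>3/2$, then $\Delta=0$ for suitable $L$ and $\theta$. If $K^\alpha<3/2$ and $F=0$, then $\crit(D)=\norm\eps^2+2p(KD)-3p(D)$ is decreasing, and $\Dh=\Dmax$.

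Theorem~\ref{thm.main} requires no model to have a small or nearly constant bias (compare with Section~\refrej{R.1}). The bias does inflate the penalty at $D$, but only by an amount of order $B(D)$, which the oracle inequality already contains.

The proof also applies to other estimators. Given any finite, possibly data-dependent, family of pairs $(t,D)$ with $t\in S_D$ and $1\leq D\leq\Dmax$, minimize $3\norm{Y-t}^2-2R(KD)$ over the family. Taking $(s,d)$ in the family gives Eq.~\eqref{eq.main} with $\norm{s-F}$ in place of $\sqrt{B(d)}$.

From now on, Theorem~\ref{thm.main} is used with $K\geq3$, $L=K-1$ and $\lambda=2$, so that $N=K+1$. For Gaussian noise, a condition on $\penmin$ suffices to control $\Delta$. Let $\rho(\Sigma)$ denote the largest eigenvalue of $\Sigma$.

\begin{corollary}\label{cor.gauss}
Assume \eqref{HS}, $\eps\sim\mathcal N(0,\Sigma)$, and
\begin{equation}
\tag{$\mathbf{HP}$}\label{HP}
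\forall\,1\leq D\leq2\Dmax,\qquad\penmin\bigl((K-1)D\bigr)\geq27\penmin(D)\,.
\end{equation}
Then, for every $F\in\R^n$,
\[
\E\norm{\Fh_{\Dh}-F}^2\leq C\Bigl[\min_{1\leq d\leq\Dmax}\bigl\{B(d)+\penmin\bigl((K+1)d\bigr)\bigr\}+\rho(\Sigma)\Bigr]\,.
\]
\end{corollary}

\begin{proof}
It suffices to prove $\E[\Delta^2]\leq C\rho$, where $\rho:=\rho(\Sigma)>0$. A $\sigma$-Lipschitz function of a standard Gaussian vector has variance at most $\sigma^2$, and deviates from its mean by more than $\sigma x$ with probability at most $2e^{-x^2/2}$ \citep{BLM13}. This applies to $\norm\eps_D$ with
\[
\sigma^2=\sup\{\Var\langle\eps,t\rangle:t\in S_D,\ \norm t\leq1\}\leq\min\bigl\{\rho,\tfrac\pi2w(D)^2\bigr\},\qquad w(D):=\E\norm\eps_D\,.
\]
So $w(D)^2\leq\penmin(D)\leq3w(D)^2$, and \eqref{HP} gives $w(LD)\geq3w(D)$. Let
\[
Z:=\max_{D\leq2K\Dmax}\Bigl(\bigl|\norm\eps_D-w(D)\bigr|-\frac{w(D)}5\Bigr)_+\,.
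\]
Then $2\norm\eps_D-\norm\eps_{LD}\leq\frac{12}5w(D)-\frac45w(LD)+3Z\leq3Z$, so $\Delta\leq3Z$.

Group the values of $D$ according to $j=\lfloor w(D)/\sqrt\rho\rfloor$. By monotonicity in $D$, the deviation $|\norm\eps_D-w(D)|$ exceeds by at most $\sqrt\rho$ the larger of the deviations at the two ends of its group. Hence, for $x\geq0$,
\[
\Prob\bigl(Z>(1+x)\sqrt\rho\bigr)\leq4\sum_{j\geq0}e^{-(x+j/5)^2/2}\leq Ce^{-x^2/2}\,,
\]
and $\E[Z^2]\leq C\rho$.
\end{proof}

The remainder $\rho(\Sigma)$ is the same as in \citet[Theorem~2.1]{CDM21}, where the penalty is computed from $\Sigma$.

\section{Need for a growth condition (Section~\refrej{R.4.5})}
\label{sec.nec}

If $p$ stops growing after some $D$, the part of the noise captured by $S_D$ looks like a signal. This leads to a converse of Theorem~\ref{thm.main}, valid for every collection. If any estimator whatsoever satisfies an oracle inequality for a noise vector and for its least-squares residuals, then $p$ grows, and the local slope rule satisfies one too.

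\begin{proposition}\label{prop.converse}
Assume \eqref{HS}. Fix $\eps\in\R^n$ and let $\eps^D$ be a point of $S_D$ nearest to $\eps$. Let $C_0\geq1$ and let $N_0,D_0\geq1$ be integers. Assume that some map $T:\R^n\to\R^n$ satisfies
\[
\norm{T(F+e)-F}\leq C_0\min_{1\leq d\leq D_0}\bigl\{\sqrt{B(d)}+\norm e_{N_0d}\bigr\}
\]
for all $F\in\R^n$ and all $e\in\{\eps-\eps^D:0\leq D\leq D_0\}$. Then some $K$, depending only on $(C_0,N_0)$, is such that for $\Dmax\leq D_0/(2K)$ we have $\Delta\leq4C_0\norm\eps_{N_0}$ and, for all $F$,
\[
\norm{\Fh_{\Dh}-F}\leq16\,C_0\min_{1\leq d\leq\Dmax}\bigl\{\sqrt{B(d)}+\norm\eps_{(K+1)d}\bigr\}\,.
\]
\end{proposition}

\begin{proof}
Let $1\leq D\leq D_0$ and $e:=\eps-\eps^D$. We have $\norm{\eps^D}=\norm\eps_D$. By \eqref{HS}, $\dist(e,S_{N_0D})\geq\dist(\eps,S_{(N_0+1)D})$, so Eq.~\eqref{eq.dist} gives $\norm e_{N_0D}^2\leq p((N_0+1)D)-p(D)$. Apply the assumption to the two decompositions $\eps=0+\eps=\eps^D+e$. The triangle inequality yields
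\[
\norm\eps_D\leq C_0\norm\eps_{N_0}+C_0\sqrt{p((N_0+1)D)-p(D)}\,.
\]
Thus $\norm\eps_D\geq2C_0\norm\eps_{N_0}$ implies $p((N_0+1)D)\geq(1+1/(4C_0^2))\,p(D)$. Choose $j$ with $(1+1/(4C_0^2))^j\geq4$ and put $K:=1+(N_0+1)^j$. By iteration, every $D\leq2\Dmax$ satisfies $\norm\eps_D<2C_0\norm\eps_{N_0}$ or $\norm\eps_{(K-1)D}\geq2\norm\eps_D$. This bounds $\Delta$, and Theorem~\ref{thm.main} applies with $\theta=2-\sqrt{3/2}>3/4$.
\end{proof}

A larger $K$ makes \eqref{HP} weaker, and typically multiplies the risk bound by $K$. No estimator can avoid this price.

\begin{proposition}\label{prop.price}
Let $\Dmax\geq K\geq55$ and $n\geq2K\Dmax$. Let $S_D$ be spanned by the first $D$ coordinates. Consider $\eps\sim\mathcal N(0,\Sigma)$, with $\Sigma$ diagonal and its entries non-increasing in $[1,(K-1)/27]$. Let $C^\star$ be the infimum of the constants $C'$ for which some estimator $T(Y)$ satisfies, for all $F$ and all such $\Sigma$,
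\[
\E\norm{T(Y)-F}^2\leq C'\Bigl[\min_{1\leq d\leq\Dmax}\{B(d)+\penmin(d)\}+\rho(\Sigma)\Bigr]\,.
\]
Then $(K-1)/216\leq C^\star\leq CK$, and the local slope rule attains the upper bound.
\end{proposition}

\begin{proof}
These matrices satisfy \eqref{HP} and $\penmin((K+1)d)\leq(K+1)\penmin(d)$, so Corollary~\ref{cor.gauss} gives the upper bound. Let $a:=(K-1)/27\geq2$ and $Y=\zeta+\xi$, with independent $\zeta\sim\mathcal N(0,(a-1)\Pi_K)$ and $\xi\sim\mathcal N(0,I_n)$. Viewing $Y$ as pure noise gives $\E\norm{T(Y)}^2\leq2aC'$. Conditioning on $\zeta$ and viewing it as the signal gives $\E\norm{T(Y)-\zeta}^2\leq(K+1)C'$. Hence $aK/2\leq\E\norm\zeta^2\leq2C'(2a+K+1)\leq4KC'$, that is, $C'\geq a/8$.
\end{proof}

\section{Large collections of models with unknown noise (Sections \refrej{R.2.2} and~\refrej{R.4.5})}
\label{sec.large}

We now apply the same rule \eqref{eq.rule} to three problems. In each of them the possible penalty shapes form an infinite-dimensional family, described by two numbers $A\geq1$ and $\gamma\in(0,1)$. The rule works for every $K\geq K_0(A,\gamma)$. If no bound on $(A,\gamma)$ is available, $K$ can tend to infinity arbitrarily slowly, at the price of that factor in the risk. In Sections \ref{sec.cp} and~\ref{sec.sparse}, the constants $C$ and $K_0$ depend on $(A,\gamma)$ only.

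\subsection{Change-point detection with unknown memory}
\label{sec.cp}

Let $S_D$ be the set of vectors that are constant on each segment of some partition of $\{1,\dots,n\}$ into at most $D$ intervals. Let $\eps$ be centered, stationary and Gaussian, with $\E[\eps_i\eps_{i+k}]=\pi^{-1}\int_0^\pi g(x)\cos(kx)\,\mathrm dx$. The spectral density $g$ is unknown, and we only assume
\begin{equation}
\tag{$\mathbf{Hg}$}\label{Hg}
\forall x,y\in(0,\pi],\qquad0<g(x)\leq A\max\{x/y,\,y/x\}^\gamma\,g(y)\,.
\end{equation}
For suitable $(A,\gamma)$, this covers invertible ARMA processes, fractional Gaussian noise and FARIMA processes with any Hurst index $H\in(0,1)$, and independent sums of these. It also allows the memory exponent to change from one scale to another. For real $\ell\geq1$ and $1\leq D\leq n$, put
\[
g_\ell:=g(\pi/\ell)\qquad\text{and}\qquad\Psi(D):=D\sup_{1\leq\ell\leq n/D}\Bigl\{g_\ell\log\frac{en}{D\ell}\Bigr\}\,.
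\]

\begin{theorem}\label{thm.cp}
Assume \eqref{Hg}. If $K\geq K_0$ and $\Dmax=\lfloor n/(2K)\rfloor\geq1$, then for every $F\in\R^n$,
\begin{equation}\label{eq.cp.up}
\E\norm{\Fh_{\Dh}-F}^2\leq C\min_{1\leq d\leq\Dmax}\{B(d)+K\Psi(d)\}\,.
\end{equation}
Conversely, for $4\leq D\leq n$, every estimator $T$, even one that depends on $g$, satisfies
\begin{equation}\label{eq.cp.low}
\sup_{F\in S_D}\E\norm{T(Y)-F}^2\geq\Psi(D)/C\,.
\end{equation}
Moreover, $\Psi(D)/C\leq\penmin(D)\leq C\Psi(D)$ for $8\leq D\leq n$.
\end{theorem}

\begin{proof}
We bound $\penmin$ from both sides and then check \eqref{HP}. Note that $\Psi(D)/D$ is non-increasing.

\paragraph{Step 1: $\penmin(D)\leq C\Psi(D)$ for $1\leq D\leq n$}
For an interval $I$ of length $\ell$, let $Z_I:=\ell^{-1/2}\sum_{i\in I}\eps_i$. With $u=\ell x/\pi$ and $C_1:=2A/(1-\gamma)$,
\[
\Var Z_I=\frac1\pi\int_0^\pi g(x)\frac{\sin^2(\ell x/2)}{\ell\sin^2(x/2)}\,\mathrm dx
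\leq Ag_\ell\int_0^\infty\max\{u,1/u\}^\gamma\min\{1,u^{-2}\}\,\mathrm du=C_1g_\ell\,.
\]
Every interval $I$ is a disjoint union of dyadic intervals $J$, with at most two of each length. Since $2\sum_{j\geq0}2^{-j/2}\leq7$, we get $|Z_I|\leq7\max_{J\subset I}|Z_J|$. Now $p(D)$ is the maximum of $\sum_IZ_I^2$ over partitions into at most $D$ intervals. So for every $y\geq0$,
\[
p(D)\leq49\Bigl[Dy+\sum_{J\text{ dyadic}}(Z_J^2-y)_+\Bigr]\,.
\]
Take $y:=4C_1\Psi(D)/D$. There are at most $n/\ell$ dyadic intervals of length $\ell$, and $\E(Z^2-y)_+\leq2\mu e^{-y/(2\mu)}$ when $Z\sim\mathcal N(0,\mu)$. The expected contribution of a length $\ell\leq n/D$ is therefore at most $(n/\ell)(y/2)(D\ell/n)^2$, and these terms sum to at most $Dy$. The expected contribution of a length $\ell>n/D$ is at most $(n/\ell)C_1g_\ell\leq AC_1Dg_{n/D}\,(n/(D\ell))^{1-\gamma}$, and these terms sum to at most $C\Psi(D)$.

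\paragraph{Step 2: proof of Eq.~\eqref{eq.cp.low}}
Fix $\ell\in[1,n/D]$ and put $l:=\lfloor\ell\rfloor$, $m:=\lfloor n/(2l)\rfloor$ and $k:=\lfloor(D-1)/3\rfloor$. Then $D/6\leq k\leq m$ and $m/k\geq3n/(4D\ell)$. Take $m$ consecutive blocks of length $2l$. Let $h_i$ be equal to $(2l)^{-1/2}$ on the first half of block $i$, to $-(2l)^{-1/2}$ on its second half, and to zero elsewhere. The map $a\mapsto F_a:=\sum_ia_ih_i$ is an isometry, and $F_a\in S_D$ when $a\in\R^m$ has at most $k$ non-zero entries.

Write $\check t(x):=\sum_jt_je^{\mathrm ijx}$. Then $|\check F_a(x)|^2=|\check a(2lx)|^2G(x)$, where, with $u=lx/\pi$,
\[
G(x)=\frac{2\sin^4(lx/2)}{l\sin^2(x/2)}\leq Cl\min\{u,1/u\}^2\,.
\]
On $[j\pi/l,(j+1)\pi/l]$, \eqref{Hg} gives $G/g\leq Cl(1+j)^{\gamma-2}/g_l$, and $|\check a(2lx)|^2$ has integral $\pi\norm a^2/l$. By Parseval's identity and the Cauchy--Schwarz inequality,
\[
F_a^\top\Sigma^{-1}F_a=\sup_{t\neq0}\frac{\langle F_a,t\rangle^2}{t^\top\Sigma t}\leq\frac1\pi\int_0^\pi\frac{|\check F_a(x)|^2}{g(x)}\,\mathrm dx\leq\frac{C\norm a^2}{g_l}\,.
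\]
In the submodel $\{F_a\}$, the generalized least-squares estimator of $a$ is sufficient. It is Gaussian with mean $a$ and covariance at least $\sigma^2I_m$, where $\sigma^2:=g_l/C$. It can thus be simulated from an observation of $\mathcal N(a,\sigma^2I_m)$. In that model, the minimax quadratic risk over $k$-sparse vectors is at least an absolute constant times $\sigma^2k\log(em/k)$ \citep{BM01}. Since $g_l\geq g_\ell/(2A)$, taking the supremum over $\ell$ proves Eq.~\eqref{eq.cp.low}.

\paragraph{Step 3: $\penmin(D)\geq\Psi(D)/C$ for $8\leq D\leq n$}
Let $D':=\lfloor D/2\rfloor$. If $F\in S_{D'}$, then $\norm{\Fh_{D'}-F}^2\leq2\langle\eps,\Fh_{D'}-F\rangle$, hence $\norm{\Fh_{D'}-F}^2\leq4p(D)$. Apply Eq.~\eqref{eq.cp.low} at $D'$ and use $\Psi(D')\geq\Psi(D)/3$.

\paragraph{Step 4: proof of Eq.~\eqref{eq.cp.up}}
Let $j\geq1$ be an integer with $jD\leq n$. Given $\ell\in[1,n/D]$, put $\ell':=\max\{1,\ell/j\}\leq n/(jD)$. Then $g_{\ell'}\geq g_\ell/(Aj^\gamma)$ and $\log(en/(D\ell))\leq\log(ej)\log(en/(jD\ell'))$. Therefore
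\begin{equation}\label{eq.Psi}
\Psi(jD)\geq\frac{j^{1-\gamma}}{A\log(ej)}\,\Psi(D)\,.
\end{equation}
With Steps 1 and 3, this proves \eqref{HP} for $K\geq K_0$. Next, a unit vector $t$ satisfies $|\check t|^2\leq n$. Splitting the integral $t^\top\Sigma t=\pi^{-1}\int_0^\pi g|\check t|^2$ at $\pi/n$ gives
\[
\rho(\Sigma)\leq\frac{Ag_n}{1-\gamma}+\sup_{1\leq\ell\leq n}g_\ell\leq C\Psi(1)\leq C\Psi(d)\,,
\]
where the last inequality follows from Eq.~\eqref{eq.Psi}. Finally $\penmin((K+1)d)\leq CK\Psi(d)$, and Corollary~\ref{cor.gauss} applies.
\end{proof}

When $g(x)$ is of order $x^{1-2H}$, the function $\Psi(D)$ is of order
\[
D\log(en/D)\quad\text{if }H\leq\tfrac12,\qquad\qquad D^{2-2H}n^{2H-1}\quad\text{if }H>\tfrac12\,.
\]
The first expression is the known white-noise rate \citep{GHZ20}. With long memory, searching over all partitions costs no logarithmic factor. For comparison, the general penalty of \citet{CDM21}, with equal weights on partitions of equal size, is of order $Dn^{2H-1}\log(en/D)$ when $H>1/2$. It is larger than $\Psi(D)$ by a factor $D^{2H-1}\log(en/D)$, and it requires knowledge of the noise. \citet{LM00} allow long memory too, but they study a fixed number of changes, with a penalty that depends on the memory exponent.

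\subsection{Variable selection with unknown tails}
\label{sec.sparse}

Let $S_D$ be the set of vectors with at most $D$ non-zero entries, so that $\Fh_D$ is a hard-thresholding estimator. Let the $\eps_i$ be independent with a common unknown distribution, and let $Q(u):=\inf\{t\geq0:\Prob(|\eps_1|>t)\leq u\}$. We assume
\begin{equation}
\tag{$\mathbf{HQ}$}\label{HQ}
\forall\,0<u\leq v\leq1/2,\qquad Q(u)^2\leq A\,(v/u)^\gamma\,Q(v)^2\,.
\end{equation}
For suitable $(A,\gamma)$, this covers Gaussian, Weibull and log-normal tails, and Student distributions with more than two degrees of freedom.

\begin{theorem}\label{thm.sparse}
Assume \eqref{HQ}. If $K\geq K_0$ and $\Dmax=\lfloor n/(8K)\rfloor\geq1$, then for every $F\in\R^n$,
\[
\E\norm{\Fh_{\Dh}-F}^2\leq C\min_{1\leq d\leq\Dmax}\bigl\{B(d)+Kd\,Q(d/n)^2\bigr\}\,.
\]
\end{theorem}

\begin{proof}
We can write $p(D)=\sum_{j\leq D}Q(U_{(j)})^2$, where $U_{(1)}\leq\dots\leq U_{(n)}$ are uniform order statistics. Let $J$ be the largest $j$ such that $U_{(j)}\notin[j/(2n),2j/n]$, with $J=0$ if there is none. By Chernoff's bounds, this event has probability at most $2e^{-j/6}$ for each $j$. So every moment of $J$ is bounded uniformly in $n$.

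Let $M:=\max_i\eps_i^2$. By \eqref{HQ}, for $x\geq1$,
\[
\Prob\bigl(M>Ax^\gamma Q(1/n)^2\bigr)\leq\Prob\bigl(U_{(1)}<1/(nx)\bigr)\leq1/x\,.
\]
H\"older's inequality, with an exponent in $(1,1/\gamma)$ for $M$, gives $\E[JM]\leq CQ(1/n)^2\leq Cd\,Q(d/n)^2$ for all $1\leq d\leq\Dmax$. With $C_1:=2A/(1-\gamma)$, we have for $D\leq n/2$
\begin{equation}\label{eq.psparse}
p(D)\leq JM+\sum_{j\leq D}Q\bigl(j/(2n)\bigr)^2\leq JM+C_1D\,Q(D/n)^2\,.
\end{equation}

Let $L=K-1$ and $D\leq2\Dmax$, so that $2LD/n\leq1/2$. If $LD\leq J$, then $p(D)\leq JM$. If $LD>J$, then for $K\geq K_0$,
\[
p(LD)\geq LD\,Q(2LD/n)^2\geq\frac{L^{1-\gamma}}{2A}\,D\,Q(D/n)^2\geq4C_1D\,Q(D/n)^2\,.
\]
In both cases $2\norm\eps_D-\norm\eps_{LD}\leq2\sqrt{JM}$, so $\Delta^2\leq4JM$. Apply Theorem~\ref{thm.main}, and Eq.~\eqref{eq.psparse} with $D=(K+1)d$.
\end{proof}

For $d$-sparse signals, the bound is of order $d\log^{2/a}(en/d)$ for tails $e^{-t^a}$, and $d(n/d)^{2/a}$ for tails $t^{-a}$ with $a>2$. These are the minimax rates found by \citet{CCNT21} over the corresponding classes of distributions. Their estimators are tuned to the class. Here a single rule attains the rate of each distribution satisfying \eqref{HQ}, without knowing whether the tails are light or polynomial.

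\subsection{Scree test with unknown correlations}

Let $Y$ be an $n_1\times n_2$ matrix with singular values $y_1\geq y_2\geq\cdots$, and let $S_D$ be the set of matrices of rank at most $D$. The local slope rule maximizes
\[
\sum_{j\leq D}y_j^2-2\sum_{D<j\leq KD}y_j^2\,,
\]
which is a formal version of the scree test \citep{Cat66}. Assume $\eps=\Gamma_1^{1/2}W\Gamma_2^{1/2}$, where $W$ has independent standard Gaussian entries. The covariances $\Gamma_1$ and $\Gamma_2$ are unknown. Let $(u_j)$ and $(v_j)$ be their eigenvalues in non-increasing order, extended by zeros, and put
\[
\Phi(D):=\sum_{j\leq D}\bigl(u_j\tr\Gamma_2+v_j\tr\Gamma_1\bigr)\,.
\]

\begin{theorem}\label{thm.rank}
We have $\Phi/2\leq\penmin\leq6\Phi$. If $\Phi((K-1)D)\geq324\,\Phi(D)$ for all $D\leq2\Dmax$, then for every matrix $F$, in Frobenius norm,
\[
\E\norm{\Fh_{\Dh}-F}^2\leq C\min_{1\leq d\leq\Dmax}\{B(d)+K\Phi(d)\}\,.
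\]
\end{theorem}

\begin{proof}
By rotation invariance, we can take $\Gamma_1$ and $\Gamma_2$ diagonal. Then $p(D)$ is at least the squared norm of the first $D$ rows of $\eps$, and also of its first $D$ columns. This gives $\penmin\geq\Phi/2$.

Setting the first $j-1$ rows and columns of $\eps$ to zero is a perturbation of rank at most $2j-2$. So the singular values of $\eps$ of indices $2j-1$ and $2j$ are at most the operator norm of the remaining block. By Chevet's inequality \citep{Gor85}, this norm has mean at most $\sqrt{u_j\tr\Gamma_2}+\sqrt{v_j\tr\Gamma_1}$. Its variance is at most $u_jv_j$, so its second moment is at most $3(u_j\tr\Gamma_2+v_j\tr\Gamma_1)$. Since $p(D)$ is the sum of the $D$ largest squared singular values of $\eps$, we get $\penmin\leq6\Phi$.

Thus \eqref{HP} holds. Apply Corollary~\ref{cor.gauss} with $\rho(\Sigma)=u_1v_1\leq\Phi(d)$ and $\Phi((K+1)d)\leq(K+1)\Phi(d)$.
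\end{proof}

The condition holds for $K\geq K_0(A,\gamma)$ when $u_j\leq A(k/j)^\gamma u_k$ and $v_j\leq A(k/j)^\gamma v_k$ for $j\leq k\leq2K\Dmax$. Indeed, we then have $\Phi(D)\leq AL^{\gamma-1}\Phi(LD)/(1-\gamma)$. ScreeNOT \citep{DGR23} asymptotically attains the exact optimal loss when the rank is fixed and the noise spectrum has a compactly supported limit. Theorem~\ref{thm.rank} loses a constant factor. In exchange it is non-asymptotic, it holds for every signal, and it allows power-law spectra, which have no bulk edge.

\section{First-order optimality (Sections \refrej{R.4.2} and~\refrej{R.4.7})}
\label{sec.sharp}

\subsection{Observing the whole minimal penalty}

When $p$ is locally close to a power function, with any exponent, its value at $D$ can be extrapolated from its values at $KD$ and $K^2D$. Given $\tau>0$, put
\[
x_D:=R(D)-R(KD),\qquad z_D:=R(D)-R(K^2D),\qquad
\ph(D):=\min\Bigl\{\frac{x_D^2}{z_D},\ \tau x_D\Bigr\},
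\]
with $0/0=0$. Throughout this section $\tau,\eta\in(0,1/20]$. We call a triple $(p_0,p_1,p_2)$ of positive numbers \emph{$(\tau,\eta)$-geometric} if
\[
p_0\leq\tau^2p_1\qquad\text{and}\qquad\Bigl|\frac{p_1^2}{p_0p_2}-1\Bigr|\leq\eta\,.
\]

\begin{lemma}\label{le.geom}
Let $(p_0,p_1,p_2)$ be $(\tau,\eta)$-geometric. Let $0\leq x\leq z$ and $\beta\geq0$ satisfy $|\sqrt x-\sqrt{p_1}|\leq2\tau\sqrt{p_1}+\beta$ and $|\sqrt z-\sqrt{p_2}|\leq2\tau\sqrt{p_2}+\beta$. Then
\[
\bigl|\min\{x^2/z,\tau x\}-p_0\bigr|\leq C(\tau+\eta)p_0+C\tau\beta^2\,.
\]
\end{lemma}

\begin{proof}
If $\beta>\sqrt{p_1}/10$, then $\tau x\leq144\tau\beta^2$ and $p_0\leq100\tau^2\beta^2$, which suffices. Otherwise, put $\omega:=2\tau+\beta/\sqrt{p_1}\leq1/5$. Since $p_1/p_2\leq(1+\eta)\tau^2\leq1$, both $\sqrt{x/p_1}$ and $\sqrt{z/p_2}$ lie in $[1-\omega,1+\omega]$. Hence $x/z\leq3\tau^2\leq\tau$, and the minimum equals $x^2/z$. It differs from $p_0$ by at most $C(\omega+\eta)p_0$. Finally $p_0\beta/\sqrt{p_1}\leq\tau\beta\sqrt{p_0}\leq\tau(p_0+\beta^2)$.
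\end{proof}

\begin{theorem}\label{thm.obs}
Assume \eqref{HS} and let $D\geq1$. Assume that $(p(D),p(KD),p(K^2D))$ is $(\tau,\eta)$-geometric, that $p(2D)\leq\tau^2p(KD)$, and that $p((j+1)D)\leq(1+\tau)\,p((j-1)D)$ for $j\in\{K,K^2\}$. Then, for every $F\in\R^n$,
\[
|\ph(D)-p(D)|\leq C(\tau+\eta)\bigl[p(D)+B(D)\bigr]\,.
\]
\end{theorem}

\begin{proof}
Use Eq.~\eqref{eq.sandwich} with $d=D$ and $s$ a point of $S_D$ nearest to $F$. For $j\in\{K,K^2\}$, it gives
\[
q((j-1)D)^2-q(2D)^2\leq R(D)-R(jD)\leq q((j+1)D)^2\,.
\]
By Eq.~\eqref{eq.q},
\[
\norm\eps_{(j-1)D}-\norm\eps_{2D}-2\sqrt{B(D)}\leq\sqrt{R(D)-R(jD)}\leq\norm\eps_{(j+1)D}+\sqrt{B(D)}\,.
\]
So Lemma~\ref{le.geom} applies with $\beta=2\sqrt{B(D)}$.
\end{proof}

The error is a small fraction of the risk bound at the same complexity, whatever the signal. This is the accuracy that first-order results require, as the next two subsections show.

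\subsection{Time series with unknown covariance}

In this subsection, the $S_D$ are linear spaces with projections $\Pi_D$, and \eqref{HS} is replaced by $S_D\subset S_{KD}$ for all $D$. This includes regular partitions with $D$ bins, which are not nested. We select
\[
\Dt\in\argmin_{1\leq D\leq\Dmax}\bigl\{R(D)+2\,\ph(D)\bigr\}\,.
\]

\begin{theorem}\label{thm.ts}
Let $\eps\sim\mathcal N(0,\Sigma)$. Assume that $(\tr(\Sigma\Pi_D),\tr(\Sigma\Pi_{KD}),\tr(\Sigma\Pi_{K^2D}))$ is $(\tau,\eta)$-geometric for $1\leq D\leq\Dmax$, and that $\tau+\eta$ is smaller than some absolute constant. Then, for every $F\in\R^n$ and $y\geq1$, with probability at least $1-8\Dmax e^{-y}$,
\[
\norm{\Fh_{\Dt}-F}^2\leq\bigl[1+C(\tau+\eta)\bigr]\min_{1\leq D\leq\Dmax}\norm{\Fh_D-F}^2+\frac{C\rho(\Sigma)\,y}\tau\,.
\]
\end{theorem}

\begin{proof}
Put $r:=3\sqrt{\rho(\Sigma)y}$, fix $D$, and call the three traces $p_0,p_1,p_2$. By the Gaussian bounds recalled in the proof of Corollary~\ref{cor.gauss}, the following holds with probability at least $1-8e^{-y}$. The norms of $\Pi_D\eps$, $(\Pi_{KD}-\Pi_D)\eps$ and $(\Pi_{K^2D}-\Pi_D)\eps$ are within $r$ of $\sqrt{p_0}$, $\sqrt{p_1-p_0}$ and $\sqrt{p_2-p_0}$ respectively, and $|\langle\eps,(I_n-\Pi_D)F\rangle|\leq r\sqrt{B(D)}$. We work on the intersection of these events over $D$.

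For $j\in\{K,K^2\}$, we have $R(D)-R(jD)=\norm{(\Pi_{jD}-\Pi_D)Y}^2$ and $\norm{(\Pi_{jD}-\Pi_D)F}^2\leq B(D)$. Lemma~\ref{le.geom} with $\beta=\sqrt{B(D)}+r$ gives
\[
|\ph(D)-p_0|\leq C(\tau+\eta)p_0+C\tau\bigl(B(D)+r^2\bigr)\,.
\]
Write $\mathcal L(D):=\norm{\Fh_D-F}^2=B(D)+\norm{\Pi_D\eps}^2$. Then
\[
R(D)+2\ph(D)-\norm\eps^2-\mathcal L(D)=2\langle\eps,(I_n-\Pi_D)F\rangle+2\bigl(\ph(D)-\norm{\Pi_D\eps}^2\bigr)\,.
\]
We have $2r\sqrt{B(D)}\leq\tau B(D)+r^2/\tau$, $\ |\norm{\Pi_D\eps}^2-p_0|\leq\tau p_0+2r^2/\tau$, and $p_0\leq2\mathcal L(D)+2r^2$. So the right-hand side is at most $C(\tau+\eta)\mathcal L(D)+Cr^2/\tau$ in absolute value. Comparing the criterion at $\Dt$ and at a minimizer of $\mathcal L$ ends the proof.
\end{proof}

\begin{corollary}\label{cor.ts}
Let $S_D$ be the space of vectors constant on each bin $\{i:(k-1)/D<i/n\leq k/D\}$. Take $K=\lceil\log n\rceil$, $\tau=1/\log K$ and $\Dmax=\lfloor n/K^3\rfloor$. Let $(\eps_i)_{i\geq1}$ be any centered stationary Gaussian sequence with $\Var(\eps_1+\dots+\eps_\ell)\sim c\,\ell^{2H}$ for some $c>0$ and $H\in(0,1)$. Then, for $n$ large enough and every $F\in\R^n$, with probability at least $1-8/n^2$,
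\[
\norm{\Fh_{\Dt}-F}^2\leq\bigl(1+\mathrm o(1)\bigr)\min_{1\leq D\leq\Dmax}\norm{\Fh_D-F}^2+\rho(\Sigma)\log^2n\,,
\]
where the $\mathrm o(1)$ term does not depend on $F$.
\end{corollary}

\begin{proof}
For $D\leq K^2\Dmax$, each bin contains $\lfloor n/D\rfloor$ or $\lceil n/D\rceil$ points, and $n/D\geq K\to\infty$. So $\tr(\Sigma\Pi_D)\sim cD^{2-2H}n^{2H-1}$ uniformly in such $D$. Since $K^{2H-2}=\mathrm o(\tau^2)$, the triples are $(\tau,\eta_n)$-geometric with $\eta_n\to0$. Take $y=3\log n$ in Theorem~\ref{thm.ts}.
\end{proof}

One procedure, using neither $c$ nor $H$, thus has leading constant one for all these processes. For fractional Gaussian noise with $H\geq1/2$, $\rho(\Sigma)$ has the order $n^{2H-1}$ of the variance term of the one-bin model. The remainder is then negligible outside nearly parametric situations.

This removes the restriction stated in Section~\refrej{R.4.2}, that $\tr(\Sigma\Pi_D)$ be known up to a constant. \citet{CDM21,CDM26} derive penalty shapes that depend on the memory parameters, and study their calibration numerically. \citet{HLP95} and \citet{BF02} choose bandwidths under dependence, for smooth regression functions.

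\subsection{Sharp constant for thresholding}

We return to the setting of Section~\ref{sec.sparse}. Put $\ph(0):=0$, and for $c\in(1,2]$ let $\Dt$ now minimize $R(D)+c\,\ph(D)$ over $0\leq D\leq\Dmax$.

\begin{corollary}\label{cor.thr}
For every $c\in(1,2]$, there are $K$ and $\tau$, depending only on $c$, with the following property. If $Q$ is unbounded and slowly varying at $0$, and if $1\leq d=d_n\leq\Dmax=\mathrm o(n)$, then
\[
\sup_{F\in S_d}\Prob\Bigl(\norm{\Fh_{\Dt}-F}^2>c^2\,d\,Q(d/n)^2\Bigr)\xrightarrow[n\to\infty]{}0\,.
\]
\end{corollary}

\begin{proof}
Let $\delta=1/j$ for a large integer $j$. Below, $C_c$ depends only on $c$, and all inequalities hold with probability tending to one, uniformly in $F\in S_d$.

\paragraph{Step 1: accuracy of $\ph$}
In the proof of Theorem~\ref{thm.sparse}, $J$ and $1/(nU_{(1)})$ are bounded in probability. So the ratios $nU_{(i)}/i$ are bounded away from $0$ and $\infty$ in probability, uniformly in $i$. Also $DQ(D/n)^2\leq\sum_{i\leq D}Q(i/n)^2\leq n\int_0^{D/n}Q^2$, and $\int_0^uQ^2\sim uQ(u)^2$ as $u\to0$ by Karamata's theorem \citep{BGT87}. By slow variation, for each fixed integer $i\geq1$,
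\begin{equation}\label{eq.lin}
\max_{1\leq D\leq\Dmax}\Bigl|\frac{p(iD)}{iD\,Q(D/n)^2}-1\Bigr|\to0\quad\text{in probability.}
\end{equation}
Take $\tau=\eta$ small enough and $K\geq3/\tau^2$. Theorem~\ref{thm.obs} then gives $|\ph(D)-p(D)|\leq\delta[p(D)+B(D)]$ for all $D\leq\Dmax$.

\paragraph{Step 2: missed coordinates}
Let $T$ be a set of size $d$ containing the support of $F$, and let $I$ be the set of the $\Dt$ coordinates kept. Put
\[
k:=|I\setminus T|,\qquad V:=\sum_{i\in I\setminus T}\eps_i^2\leq p(k),\qquad M:=\sum_{i\in T\setminus I}Y_i^2,\qquad\mathcal L:=\norm{\Fh_{\Dt}-F}^2\,.
\]
Then $\sqrt{\mathcal L}\leq\sqrt{M+V}+(\sum_{i\in T}\eps_i^2)^{1/2}$. The last sum is negligible compared to $p(d)$, because $\E[\eps_1^2]<\infty$ and $Q(d/n)\to\infty$. Moreover $B(\Dt)\leq B(\Dt-k)\leq\mathcal L$ and $R(\Dt)-R(d)\geq M-V$. Comparing the criterion at $\Dt$ and at $d$ gives
\[
M+\bigl[c(1-\delta)-1\bigr]p(\Dt)\leq c(1+\delta)p(d)+c\delta\mathcal L\,.
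\]
For $\delta$ small enough, it follows that $\mathcal L+p(\Dt)\leq C_c\,p(d)$, and then that $M\leq(c+C_c\delta)p(d)$.

\paragraph{Step 3: false discoveries}
If $jk\leq\Dt$, Eq.~\eqref{eq.lin} gives $V\leq p(k)\leq2\delta p(\Dt)$. Suppose now that $jk>\Dt$. Since $R(\Dt-k)\leq R(\Dt)+V$, comparing the criterion at $\Dt$ and at $\Dt-k$ gives
\[
c\,\bigl[p(\Dt)-p(\Dt-k)\bigr]\leq V+C_c\delta p(d)\,.
\]
The increments of $p$ are non-increasing, so the bracket is at least $p((j+1)k)-p(jk)$. By Eq.~\eqref{eq.lin}, this is at least $(1-\delta)p(k)\geq(1-\delta)V$. In both cases $V\leq C_c\delta p(d)$. Therefore $\mathcal L\leq(c+C_c\delta)\,d\,Q(d/n)^2$, and we choose $\delta$ such that $c+C_c\delta<c^2$.
\end{proof}

For Gaussian noise, $d\,Q(d/n)^2\sim2\sigma^2d\log(n/d)$ is the exact minimax risk over $S_d$ \citep{DJHS92}. \citet{ABDJ06} attain it adaptively with thresholds computed from Gaussian quantiles. Corollary~\ref{cor.thr} comes arbitrarily close to it, in probability, with a rule that does not know that the noise is Gaussian.

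\section{Related procedures (Section~\refrej{R.2})}

Reading the noise from increments of the empirical risk is an old idea. It underlies the elbow rule of \citet{Lav05} and the eigenvalue-ratio rule of \citet{AH13}. To our knowledge, it is also behind the unpublished ``statistical base jumping'' of Rozenholc, mentioned by \citet{Arl19a}. \citet{BGH09} estimate the noise level separately for each model, with a known penalty shape; as here, the bias of a model only inflates its own penalty.

For nested linear models, $R(D)-R(KD)=\norm{\Fh_{KD}-\Fh_D}^2$ is the quasi-optimality functional of the inverse-problems literature \citep{BR08,KN08}. There it is minimized on its own, and oracle bounds require assumptions on the signal. Our growth condition plays the role of the noise conditions of \citet{KN08}, and the arguments of Section~\ref{sec.nec} are in the spirit of \citet{Bak84}. Adding $R(D)$ to the criterion removes the assumptions on the signal, and Eq.~\eqref{eq.sandwich} makes the argument work for unions of subspaces.

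Penalty shapes can also be estimated by resampling, for independent data \citep{AM09} or mixing data \citep{Ler11}. \citet{JS97} handle correlated noise by estimating a variance at each wavelet level. The three-point formula for $\ph$ resembles Aitken's extrapolation and the tail estimator of \citet{Pic75}.

\section{Open problems (Section~\refrej{R.4})}

All our results concern least squares. The rule \eqref{eq.rule} makes sense for any contrast, and an analogue of Eq.~\eqref{eq.sandwich} for mixture likelihoods would bear on the clustering problems of Section~\refrej{R.4.4}.

For large collections, apart from Corollary~\ref{cor.thr}, we obtain bounded leading constants only. Theorem~\ref{thm.obs} recovers the minimal penalty to first order, but it does not tell which multiple of it is best.

Finally, our constants are far from optimized, and the $\mathrm o(1)$ term of Corollary~\ref{cor.ts} decays very slowly. Proposition~\ref{prop.price} shows that the choice of $K$ is a real compromise between robustness and efficiency. Which value to use at moderate sample sizes remains to be studied numerically.

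\end{document}
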